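\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sinr}{\mathrm{SINR}}
\newcommand{\es}{\epsilon_{*}}
\newcommand{\Ds}{\Delta_{*}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\hh}{\hat{\mathbf{h}}}

\begin{document}
\title{Recovering from Decoding Errors: Sharp Large-Array Latency in an Outage Model of Massive MIMO}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A massive MIMO link seldom loses a block, but each loss leaves a backlog. We determine the resulting latency in the outage model of Du, Sun, Shroff, and Sabharwal. The pilot energy and average power are fixed, the load is $\rho\log M$ nats per subcarrier with $0<\rho<1$, and the antenna number $M$ grows. For one user with i.i.d.\ Rayleigh fading, constant arrivals, and a constant target error rate, the minimum latency exceeds one frame by asymptotically $\es\rho\log M/(2\Ds)$. Here $\es$ is the error rate at the arrival rate and average power, and $\Ds$ is an explicit constant. This corrects the published law, whose policy LYRRC requires a rate that no power supports. We also find the second-order term and an explicit policy with optimality gap $O(M^2\es^2)$, exponentially below the gap stated for LYRRC. When error rates may vary across frames, we find the leading term of the excess latency for any fixed number of coupled users with zero-forcing receivers. This result allows bounded spatial covariances, pilot sharing among users with asymptotically linearly independent covariances, and positive finite-valued i.i.d.\ arrivals with peak utilization below one.
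\end{abstract}

\section{Introduction}
Ultra-reliable low-latency communication (URLLC) requires nearly every packet to be delivered in the frame in which it arrives. Large arrays help by making decoding errors rare. The latency that remains depends on how often a block is lost and on how long the queue then takes to recover.

Du, Sun, Shroff, and Sabharwal~\cite{du} posed the problem of minimizing this latency over the target error rate and the transmission rate. Their policy, LYRRC, fixes an explicit error rate $\epsilon_o$ and transmits at twice the arrival rate after an error. Their main results state that LYRRC is within about $\epsilon_o^2$ of the minimum latency $D^*$, and that $D^*-1\cong\epsilon_o$ as the number of antennas $M$ grows~\cite[Theorems 2 and 3]{du}. They treat several users through a worst-case interference bound, and leave correlated and pilot-contaminated systems as future work.

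Doubling the rate presumes that extra power buys enough extra rate. In the same model, however, the interference caused by channel estimation error grows with the transmission power. At error rate $\epsilon_o$, unlimited power adds only a constant number of nats per subcarrier, whereas a lost block holds $\rho\log M$ of them. Recovery therefore takes on the order of $\log M$ frames.

In this paper, we optimize the recovery. Throughout, we use the outage model of~\cite{du} with fixed pilot energy, infinite buffers, utilization $\rho\in(0,1)$, and $M\to\infty$. Our contributions are as follows.
\begin{itemize}
\item For the single-user problem of~\cite{du}, with constant arrivals and a constant target error rate, we prove that
\[
D^*-1\cong\frac{\rho\log M}{2\Ds}\,\es ,
\]
with $\Ds$ and $\es$ given in~\eqref{eq:star}. We also find the next term, of order $\sqrt{M\log^3M}\,\es^{3/2}$, with its constant. Since $\es=e^{-\Theta(M)}\epsilon_o$, Theorems 1--3 of~\cite{du} do not hold as stated. Their scaling law remains off by a logarithmic factor if $\epsilon_o$ is replaced by $\es$.

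\item For the same problem, we construct a policy named SQuare-Root Recovery (SQRR). It belongs to the policy class of~\cite{du} and is in closed form up to one scalar equation. Its gap to the best causal constant-target policy is $O(M^2\es^2)=e^{-\Omega(M)}\epsilon_o^2$.

\item We then let error rates vary across frames, and find the leading term of the minimum excess latency of $K$ coupled users with zero-forcing receivers, for fixed $K$. The channels may have any bounded covariances that are asymptotically linearly independent among pilot-sharing users. The arrivals may be random if they are i.i.d., positive, finite-valued, and of peak utilization below one. For a single user in the setting above, varying the error rate reduces the excess latency by a factor of order $\log M$.
\end{itemize}

{\sl Related Work:} The closest work is~\cite{du}, from which we take the model and the scaling regime. We know of no later sharpening of its theorems. Queue-aware power control was studied by Berry and Gallager~\cite{berry}, and with outages by Bettesh and Shamai~\cite{bettesh}. Spending large power on rare retransmissions is an idea used in~\cite{elgamal} and~\cite{du}. Rate saturation under imperfect channel knowledge is also well known~\cite{lapidoth}, and~\cite{schiessl} analyzes delay violation probabilities with imperfect channel knowledge in the downlink. Our covariance condition comes from Bj\"ornson, Hoydis, and Sanguinetti~\cite{bhs}, who showed that it gives unbounded rates despite pilot contamination. \"Ostman et al.~\cite{ostman} proved a corresponding vanishing-error result at finite blocklength. Neither of these two papers models a queue. Our multiuser proofs use the Lyapunov drift method~\cite{neely} and convexity in logarithmic powers~\cite{chiang}.

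Section~\ref{sec:model} states the single-user problem and Section~\ref{sec:large} solves it for large arrays. Section~\ref{sec:mu} treats coupled users. Section~\ref{sec:num} evaluates the constants, and Section~\ref{sec:end} concludes. The appendices contain the full proofs.

{\sl Notations:} Logarithms are natural, $x^+=\max(x,0)$, and $f\cong g$ means $f/g\to1$ as $M\to\infty$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. Vector inequalities are entrywise, and $|\bp|=\sum_ip_i$. A $\mathrm{Gamma}(m)$ variable is a sum of $m$ independent unit-mean exponentials. The positive constants $c,C$ may change from line to line. They, and all implied constants, are independent of $M$ and of the policy. We take $M$ sufficiently large throughout.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{System Model}
\subsubsection{Physical Layer Model}
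A single-antenna user transmits to an $M$-antenna base-station over $N$ subcarriers. The fading is Rayleigh and independent across antennas, subcarriers, and frames, and the user does not observe it. The large-scale gain is $\gamma$. Each frame has $\tau$ pilots of power $p_\tau$, and we put $\xi=\gamma\tau p_\tau$. With the MMSE estimate $\hh_n$ and data power $p$, the SINR on Subcarrier $n$ is~\cite[(4)]{du}
\begin{equation}
\sinr_n=\frac{\gamma p\,\|\hh_n\|^2}{1+\gamma p/(1+\xi)}=\frac{y}{1+y}\,\xi G_n,\qquad y=\frac{\gamma p}{1+\xi},\label{eq:sinr}
\end{equation}
where the $G_n$ are i.i.d.\ $\mathrm{Gamma}(M)$. As in~\cite[(6)]{du}, a block of $r$ packets of $L$ nats each is lost exactly when
\begin{equation}
\frac1N\sum_{n=1}^N\log\sinr_n\le R,\qquad R=\frac{rL}{N}.\label{eq:outage}
\end{equation}
Let $F_m$ be the CDF of the average of the logarithms of $N$ i.i.d.\ $\mathrm{Gamma}(m)$ variables, and let $F=F_M$. The block error rate is then $F(R+s-\log\xi)$, where $s=\log(1+1/y)$.

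\subsubsection{Buffer Dynamics with Retransmission}
In each frame, $\lambda$ packets enter an infinite buffer. The queue-length obeys $q_0=\lambda$ and $q_{t+1}=q_t+\lambda-1_tr_t$. Here $r_t\in[0,q_t]$ is the real-valued transmission rate, and $1_t$ indicates success, which the user learns at the end of the frame. Rates above $q_t$ would only waste power. We write the load and the backlog in nats per subcarrier:
\[
\ell=\frac{\lambda L}{N}=\rho\log M,\qquad w_t=\frac{(q_t-\lambda)L}{N}.
\]
The utilization $\rho\in(0,1)$ and the parameters $N,L,\gamma,\tau,p_\tau$ do not depend on $M$.

\subsubsection{Transmission Power Adaptation}
Write a constant target error rate as $\epsilon=\epsilon(\Delta)=F(\ell+\Delta-\log\xi)$. Meeting it in Frame $t$ requires
\begin{equation}
R_t=\ell+\Delta-s_t,\qquad s_t>0,\qquad y_t=\psi(s_t),\qquad \psi(s)=\frac1{e^s-1}.\label{eq:power}
\end{equation}
A success therefore gives $w_{t+1}=w_t-\Delta+s_t$, and an error gives $w_{t+1}=w_t+\ell$. Whatever the power, the backlog falls by less than $\Delta$ per frame.

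\subsection{Single-user Latency Minimization Problem}
Fix a power budget $P>0$ and a reliability limit $\epsilon_{\max}\in(0,1)$. The problem is
\begin{equation}
\text{minimize}\quad D=\limsup_{T\to\infty}\frac1T\sum_{t<T}\frac{\E q_t}{\lambda}
\qquad\text{subject to}\quad\limsup_{T\to\infty}\frac1T\sum_{t<T}\E p_t\le P,\quad\epsilon\le\epsilon_{\max}.\label{eq:problem}
\end{equation}
Its infimum is $D^*$. We allow all causal, possibly randomized, rate rules. The policy we construct has the form $r_t=\mu(q_t)$, so the results also hold for the stationary class of~\cite{du}.

\section{Large-Array Latency-Optimal Control}\label{sec:large}
We first describe the lower tail of the channel. The proof is in Appendix~\ref{app:tail}.

\begin{lemma}\label{lem:tail}
Fix $\rho'\in(0,1)$ and an integer $i\ge0$, and let $m=M-i$. Then $F_m$ is log-concave, and $F_m(x)\ge\frac12(e^x/(2M))^{NM}$ for $x\le\log(2M)$. On the range $x\le\rho'\log M$, the function $F_m$ is convex, $F_m\le M^{-cM}$, and $F_m'/F_m\cong NM$ uniformly.
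\end{lemma}

Define
\begin{equation}
Y=\frac{\gamma P}{1+\xi},\qquad\Ds=\log\Big(1+\frac1Y\Big),\qquad\es=\epsilon(\Ds),\qquad\kappa=Y(1+Y),\qquad\sigma=\frac{\epsilon'(\Ds)}{\es}.\label{eq:star}
\end{equation}
Thus $\es$ is the error rate at rate $\lambda$ and power $P$, while $\psi(\Ds)=Y$ and $\psi'(\Ds)=-\kappa$. Lemma~\ref{lem:tail} gives $\es\le M^{-cM}$ and $\sigma\cong NM$.

In this notation, the target of LYRRC~\cite[(22)]{du} is $\epsilon_o=\epsilon(\Delta_o)$ with $\Delta_o=\log(1+1/Y+1/\xi)$. Hence
\begin{equation}
\log(\epsilon_o/\es)\cong(\Delta_o-\Ds)NM.\label{eq:ratio}
\end{equation}
By~\eqref{eq:power}, its rate $2\lambda$ requires $\rho\log M<\Delta_o$. For larger $M$, no power realizes LYRRC.

\subsection{Array-Latency Scaling Lower Bound}
Suppose that one lost block is drained at $\Ds$ per frame. The number of frames, the unused service in the last frame, and the accumulated backlog are
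\[
J=\lceil\ell/\Ds\rceil,\qquad\theta=J\Ds-\ell,\qquad H=\sum_{j=0}^{J-1}(\ell-j\Ds)=\frac{\ell^2}{2\Ds}+O(\ell).
\]
At error rate $\es$, this speed would take infinite power. To account for the power budget, define for $\nu\in(0,1]$ and $1\le j\le J$
\begin{gather*}
m_j=J-j+\nu,\qquad A=\sum_{j=1}^Jm_j,\qquad B=\sum_{j=1}^J\sqrt{m_j},\qquad\beta=\frac{\es(\sigma H-A)}{\kappa},\\
s_j^\circ=\sqrt{\frac{\beta}{m_j}},\qquad x_\circ=(1+M\sqrt{\es})\frac{\es B}{\kappa\sqrt\beta},\qquad f(\nu)=\sum_{j=1}^J(s_j^\circ-x_\circ)-\theta .
\end{gather*}
Here $\beta$ acts as the price of power. Uniformly in $\nu$, we have $A\le J^2$, $B\cong\frac23J^{3/2}$, and
\begin{equation}
\beta\cong\frac{NMH\es}{\kappa},\qquad x_\circ=\Theta\big(\sqrt{\ell\es/M}\big),\qquad s_j^\circ\ge\sqrt{\beta/J}>x_\circ.\label{eq:orders}
\end{equation}
The function $f$ is continuous and tends to $+\infty$ as $\nu\downarrow0$. From now on, take $\nu=1$ if $f(1)\ge0$, and otherwise let $\nu$ be the smallest root of $f$. In both cases $f(\nu)\ge0$, so $\nu\theta\le\nu\sum_js_j^\circ\le J\sqrt\beta$. Consequently,
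\begin{equation}
\Lambda:=2B\sqrt\beta-\nu\theta\cong\tfrac43J^{3/2}\sqrt\beta=\Theta\big(\ell^{5/2}\sqrt{M\es}\big).\label{eq:Lambda}
\end{equation}

\begin{theorem}[Latency Lower Bound]\label{thm:lower}
For $\rho\in(0,1)$, the minimum latency in~\eqref{eq:problem} satisfies
\[
D^*-1\ge\frac{H+\Lambda}{\ell}\,\es-O(M^2\es^2).
\]
\end{theorem}
\begin{proof}
We group the frames by the time since the last error. The mean backlogs of the groups obey a linear recursion under every policy, and we combine this recursion with the power constraint. See Appendix~\ref{app:lower}.
\end{proof}

\subsection{Large-Array Optimal Target Error Rate and Transmission Rate Control}
Given levels $\ell=b_1>\dots>b_{J'}>b_{J'+1}=0$, consider the rate rule
\begin{equation}
R_t=\begin{cases}\ell,&w_t=0,\\ \ell+b_j-b_{j+1},&w_t=i\ell+b_j,\quad i\in\{0,1,\dots\},\quad1\le j\le J'.\end{cases}\label{eq:rule}
\end{equation}
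We call the second case Step $j$. No other backlog is reachable.

\begin{definition}
{\sl SQuare-Root Recovery} (SQRR) uses the target error rate $\epsilon(\Delta)$ with $\Delta=\Ds+x_\circ$. Its rate rule is~\eqref{eq:rule}, whose levels are the positive terms of the sequence
\[
b_1=\ell,\qquad b_{j+1}=b_j-\Delta+s_j^\circ\quad(1\le j\le J).
\]
\end{definition}

In Step $j<J$, the normalized power is $\psi(s_j^\circ)\cong\sqrt{(J-j+\nu)/\beta}$. It is thus proportional to the square root of the remaining recovery time. The small shift $x_\circ$ saves enough power in ordinary frames to pay for these steps.

\subsubsection{Latency Performance of the Rate Rule}
\begin{lemma}\label{lem:queue}
If $\epsilon<1/(J'+1)$, each step of~\eqref{eq:rule} occupies a fraction $\epsilon/(1-\epsilon)$ of the frames, and
\[
D=1+\frac{\epsilon}{(1-\epsilon)\ell}\sum_{j=1}^{J'}b_j+\frac{J'(J'+1)\epsilon^2}{2(1-\epsilon)(1-(J'+1)\epsilon)}.
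\]
\end{lemma}
\begin{proof}
The number of outstanding steps is a reflected random walk. Appendix~\ref{app:queue} computes its mean.
\end{proof}
The case $J'=1$ gives $1+\epsilon/(1-2\epsilon)$, which is~\cite[Lemma 1]{du}.

\subsubsection{Asymptotic Optimality of SQRR}
\begin{theorem}[Optimal Large-Array Control]\label{thm:control}
For $\rho\in(0,1)$ and all large $M$, SQRR is well defined and satisfies both constraints of~\eqref{eq:problem}. Moreover,
\[
0\le D_{\mathrm{SQRR}}-D^*=O(M^2\es^2)=e^{-\Omega(M)}\epsilon_o^2 .
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:control} verifies the constraints and shows that $D_{\mathrm{SQRR}}-1\le(H+\Lambda)\es/\ell+O(M^2\es^2)$. Theorem~\ref{thm:lower} and~\eqref{eq:ratio} then give the claim.
\end{proof}

\begin{theorem}[Large-Array Latency Scaling]\label{thm:scaling}
For $\rho\in(0,1)$, the minimum latency in~\eqref{eq:problem} satisfies
\[
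D^*-1=\es\sum_{j\ge0}\Big(1-\frac{j\Ds}{\rho\log M}\Big)^{+}+\frac{1+o(1)}{3\Ds^2}\sqrt{\frac{8NM(\rho\log M)^3}{Y(1+Y)}}\;\es^{3/2}.
\]
In particular, $D^*-1\cong\es\,\rho\log M/(2\Ds)$.
\end{theorem}
\begin{proof}
The two preceding bounds give $D^*-1=(H+\Lambda)\es/\ell+O(M^2\es^2)$. The first displayed term is $H\es/\ell$. The second follows from~\eqref{eq:orders} and~\eqref{eq:Lambda}, and it absorbs the remainder.
\end{proof}

Pilot energy therefore acts on latency in two ways. It lowers the error rate $\es$, and it raises the recovery speed $\Ds$.

\section{Multi-user Extension}\label{sec:mu}
We now consider a fixed number $K$ of users, possibly in different cells, and let their error rates vary across frames.

Consider the base-station serving User $k$, whose index we suppress. Its channel from User $i$ is $\mathcal{CN}(\mathbf0,\bR_i)$, independently across users, subcarriers, and frames. User $i$ has fixed pilot energy $\mathcal E_i>0$. The set $\mathcal P_i\ni i$ contains the users with the same pilot, and distinct pilots are orthogonal. The MMSE estimates and error covariances are
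\[
\hh_i=\sqrt{\mathcal E_i}\,\bR_i\bQ_i^{-1/2}\bg_i,\qquad\bC_i=\bR_i-\mathcal E_i\bR_i\bQ_i^{-1}\bR_i,\qquad\bQ_i=\bI+\sum_{j\in\mathcal P_i}\mathcal E_j\bR_j .
\]
The vectors $\bg_i\sim\mathcal{CN}(\mathbf0,\bI)$ coincide within a pilot group and are independent across groups. Following~\cite{bhs}, we assume for every $k$ that
\begin{equation}
\max_i\|\bR_i\|\le C,\qquad\Big\|\sum_{i\in\mathcal P_k}\alpha_i\bR_i\Big\|_F^2\ge cM\|\alpha\|^2\quad\text{for all real }\alpha.\label{eq:indep}
\end{equation}
The covariances may be singular.

The zero-forcing combiner $\bv$ is the component of $\hh_k$ orthogonal to all the other estimates. With powers $\bp$ and fixed external interference $p_I\ge0$,
\begin{equation}
\sinr[k]=\frac{p_k\|\bv\|^4}{\bv^H\big((1+p_I)\bI+\sum_ip_i\bC_i\big)\bv},\label{eq:musinr}
\end{equation}
taken to be zero if $\bv=\mathbf0$. For white channels and distinct pilots, this is the SINR of~\cite[Sec.~V]{du} before the worst-case bound is applied. Let $\epsilon_k(R,\bp)$ be the probability of~\eqref{eq:outage} for User $k$.

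User $k$ has mean load $\ell_k=\lambda_kL/N=\rho_k\log M$, with $\rho_k\in(0,1)$, and receives $\lambda_ka_{t,k}$ packets at the start of Frame $t$. The vectors $\ba_t$ are i.i.d.\ and independent of the channels. Their law is fixed and has finite support, with
\begin{equation}
\E a_{t,k}=1,\qquad0<a_{t,k}<1/\rho_k.\label{eq:peak}
\end{equation}
Measured in units of $\lambda_k$, the backlog and the rate $u_{t,k}\in[0,z_{t,k}+a_{t,k}]$ obey
\[
z_{0,k}=0,\qquad z_{t+1,k}=z_{t,k}+a_{t,k}-1_{t,k}u_{t,k}.
\]
The queue-length is $q_{t,k}=\lambda_k(z_{t,k}+a_{t,k})$, and the latency $D[k]$ is defined as in~\eqref{eq:problem}.

A central controller chooses all rates and powers from the past and from $\ba_t$. The average powers are limited to a fixed positive vector $\bP$. Each user's error probability, given the earlier frames, must be at most $\epsilon_{\max}$. For fixed positive weights with sum one, let $D^*_{\mathrm{ad}}$ be the infimum of $\sum_k\omega_kD[k]$. Constant-target policies are included in this class.

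The answer involves a recovery cost and a one-frame power allocation problem:
\begin{gather}
V_k^\mu(z)=\E\sum_{j\ge0}\Big(z-\sum_{t=1}^j(\mu-a_{t,k})\Big)^+,\qquad V_k=V_k^{1/\rho_k},\label{eq:V}\\
\Phi(\ba,\bp)=\sum_k\omega_kV_k(a_k)\,\epsilon_k(a_k\ell_k,\bp),\qquad\Phi^*=\inf_{\E\bp\le\bP}\E\Phi(\ba,\bp).\label{eq:static}
\end{gather}
Here $V_k^\mu(z)$ is the backlog accumulated while $z$ drains without errors at service rate $\mu$. The infimum is over conditional laws of $\bp$ given $\ba$.

\begin{definition}
{\sl Rate-Cap Control} (RCC) takes a feasible law in~\eqref{eq:static} with $\E\Phi\cong\Phi^*$. In each frame it draws a fresh vector from this law, given $\ba_t$, and divides it by $1+M^{-2}$ to obtain $\bp_t^\circ$. User $k$ transmits
\[
r_{t,k}=\min\Big(q_{t,k},\ \frac NL\log\frac{M}{\log^2M}\Big)
\]
packets, with power $p^\circ_{t,k}$ if $z_{t,k}=0$ and with power $P_k$ otherwise.
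\end{definition}
The users share the draw $\bp_t^\circ$, but none of them needs another user's backlog or feedback.

\begin{theorem}[Coupled Multiuser Latency]\label{thm:mu}
Under~\eqref{eq:indep} and~\eqref{eq:peak}, RCC is feasible for all large $M$, and
\[
D^*_{\mathrm{ad}}-1\cong D_{\mathrm{RCC}}-1\cong\Phi^*,\qquad0<\Phi^*\le M^{-cM}.
\]
\end{theorem}
\begin{proof}
A truncation of~\eqref{eq:V} satisfies a drift inequality for every rate and power vector, which gives the lower bound. Under RCC, one user's recovery raises the other error rates by at most $e^{O(M)}$. Recoveries have frequency at most $M^{-cM}$, so this effect is negligible. See Appendix~\ref{app:mu}.
\end{proof}

For constant arrivals, $V_k(1)=\Upsilon(\rho_k)$, where
\[
\Upsilon(\rho)=\sum_{j\ge0}\Big(1-j\,\frac{1-\rho}{\rho}\Big)^+ .
\]

\begin{corollary}\label{cor}
Suppose in addition that arrivals are constant, pilots are distinct, and all $\bR_i\succeq c\bI$. Then
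\[
D^*_{\mathrm{ad}}-1\cong\inf_{\mathbf0\le\bp\le\bP}\sum_k\omega_k\Upsilon(\rho_k)\,\epsilon_k(\ell_k,\bp),
\]
so RCC can use one deterministic vector. For identical, equally weighted users with $\bR_i=\gamma\bI$ and $\mathcal E_i=\tau p_\tau$,
\begin{equation}
D^*_{\mathrm{ad}}-1\cong\Upsilon(\rho)\,F_{M-K+1}\Big(\ell+\log\frac{1+p_I+KY}{\xi Y}\Big).\label{eq:sym}
\end{equation}
\end{corollary}
\begin{proof}
Small error rates are convex in the logarithms of the powers. See Appendix~\ref{app:cor}.
\end{proof}

The value in~\cite[Theorem 4]{du} is~\eqref{eq:sym} with $1$ in place of $\Upsilon(\rho)$ and $K/\tau$ in place of $KY$. That work takes data power to be at most pilot power, and $P\le p_\tau$ gives $Y<1/\tau$. By Lemma~\ref{lem:tail}, \eqref{eq:sym} is then smaller by a factor $e^{-\Theta(M)}$.

For $K=1$ and $p_I=0$, the right side of~\eqref{eq:sym} is $\Upsilon(\rho)\es$. Theorem~\ref{thm:scaling} thus gives the cost of holding the target error rate constant:
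\[
\frac{D^*-1}{D^*_{\mathrm{ad}}-1}\cong\frac{\rho\log M}{2\Ds\Upsilon(\rho)}.
\]
Even with a varying error rate, an excess latency asymptotic to $\es$ is attainable if and only if $\rho\le1/2$.

\section{Numerical Results}\label{sec:num}
The table evaluates the single-user constants directly from their formulas, without simulation. We take $\gamma P=\gamma p_\tau=10$, $M=256$, and $\rho=1/2$.
\begin{center}
\begin{tabular}{c|cccc}
$\tau$&$e^{\Delta_o}$&$\Ds$&$J$&$H/\ell$\\\hline
2&3.150&1.131&3&1.78\\
4&5.125&1.629&2&1.41\\
8&9.113&2.208&2&1.20
\end{tabular}
\end{center}
LYRRC requires $M^\rho<e^{\Delta_o}$. Here $M^\rho=16$, so the rate ceiling already excludes it in every row. For varying error rates, $\Upsilon(\rho)$ equals $1$, $1.5$, $2$, and $5$ at $\rho=1/2$, $2/3$, $3/4$, and $9/10$.

\section{Conclusion}\label{sec:end}
In this model, the minimum excess latency is asymptotically the error rate multiplied by the cost of one recovery. For one user with a constant target, that cost grows as $\log M$, and SQRR is optimal up to $O(M^2\es^2)$. With varying error rates it stays bounded, including for the coupled systems of Section~\ref{sec:mu}.

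Three limitations remain. SQRR uses very large peak powers, which~\eqref{eq:problem} permits. For several users with constant targets, Theorem~\ref{thm:mu} gives only a lower bound. Finally, all results concern the outage rule~\eqref{eq:outage}, which can be inaccurate for short blocks and imperfect channel estimates~\cite{ostman}.

\appendices
\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}
Let $\bg\sim\mathcal{CN}(\mathbf0,\bI_d)$. Its density decreases along rays, so a change of variables gives $\Pr(\bg\in t\mathcal A)\le t^{2d}\Pr(\bg\in\mathcal A)$ for $t\ge1$ and measurable $\mathcal A$. Hence every $\varphi\ge0$ that is positively homogeneous of degree two satisfies
\begin{equation}
\Pr(\varphi(\bg)\le e^{x+h})\le e^{dh}\Pr(\varphi(\bg)\le e^x),\qquad h\ge0.\label{eq:scale}
\end{equation}
In particular, $F_m'/F_m\le NM$. The arithmetic--geometric mean inequality and Markov's inequality give $F_m(\log(2M))\ge1/2$. These two facts prove the stated lower bound on $F_m$.

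If $G$ is $\mathrm{Gamma}(m)$, then $\log G$ has a log-concave density, proportional to $\exp(mx-e^x)$. Convolutions and CDFs of log-concave densities are log-concave~\cite{prekopa}. Hence $F_m'$ and $F_m$ are log-concave.

Since $\E G^{-(m-1)}=1/(m-1)!$, Markov's inequality also gives
\[
F_m(x)\le\Big(\frac{e^{(m-1)x}}{(m-1)!}\Big)^N\le\Big(\frac{e^{x+1}}{m-1}\Big)^{N(m-1)}.
\]
At $x_0=\rho'\log M+1$, this yields $\log F_m(x_0)\le-(1-\rho'-o(1))NM\log M$. By concavity of $\log F_m$, for all $x\le x_0$,
\[
\frac{F_m'(x)}{F_m(x)}\ge\frac{\log F_m(\log(2M))-\log F_m(x_0)}{\log(2M)-x_0}\ge(1-o(1))NM .
\]
The two bounds on $F_m'/F_m$ imply $F_m'(x_0)>F_m'(x_0-1)$. Being log-concave, $F_m'$ is therefore nondecreasing up to $x_0-1$, which proves convexity.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Take a feasible policy with target $\epsilon=\epsilon(\Delta)$, and write $\Delta=\Ds+x$. We may assume that
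\begin{equation}
\ell(D-1)\le\es(H+\Lambda),\label{eq:good}
\end{equation}
since otherwise there is nothing to prove. Each frame fails with probability $\epsilon$, independently of the past and of the current action. Let $\langle\cdot\rangle$ denote limits of expected time averages along one subsequence on which all the averages below converge. Then $\langle w\rangle\le\ell(D-1)$ and $\langle\psi(s)\rangle\le Y$.

{\sl Power balance.} The backlog rises by at most $\ell$ per frame, so $w_T^2\le2\ell\sum_{t\le T}w_t$. Thus $\E w_T=o(T)$, and flow balance gives $(1-\epsilon)\langle R\rangle=\ell$. By~\eqref{eq:power}, $\langle s\rangle\le\Delta$. Put
\[
\chi(s)=\psi(s)-Y+\kappa(s-\Ds).
\]
Convexity of $\psi$ gives $\chi\ge0$. Therefore
\begin{equation}
0\le\langle\chi(s)\rangle\le\kappa x.\label{eq:budget}
\end{equation}
Since $\psi(s)\ge1/s-1/2$, we also have $\chi(s)\ge1/s-C$, and so
\begin{equation}
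m_js+\beta\chi(s)\ge2\sqrt{\beta m_j}-C\beta\qquad\text{for all }s>0.\label{eq:amgm}
\end{equation}

{\sl Grouping the frames.} For $1\le j\le J+1$, let $I_{t,j}$ indicate that the last error before Frame $t$ occurred in Frame $t-j$. Its average is $\pi_j=\epsilon(1-\epsilon)^{j-1}$. Define
\[
W_j=\langle wI_j\rangle/\pi_j,\qquad S_j=\langle sI_j\rangle/\pi_j,\qquad X_j=\langle\chi(s)I_j\rangle/\pi_j .
\]
All are nonnegative, and $W_1\ge\ell$. Independence of the current outcome gives
\[
\E[w_{t+1}I_{t+1,j+1}]=(1-\epsilon)\E[(w_t-\Delta+s_t)I_{t,j}].
\]
Averaging yields $W_{j+1}=W_j-\Delta+S_j$. Let $\Sigma=\sum_{j\le J+1}W_j$. Summing the recursion gives
\begin{align}
\Sigma&\ge\sum_{j\le J}W_j\ge H-J^2x,\label{eq:S1}\\
\Sigma&\ge\sum_{j\le J}W_j+\nu W_{J+1}\ge H-\nu\theta+\sum_{j\le J}m_jS_j-Ax.\label{eq:S2}
\end{align}

{\sl Bounding $x$.} From $\langle w\rangle\ge\pi_1W_1\ge\epsilon\ell$ and~\eqref{eq:good}, we get $\epsilon\le C\ell\es$. Lemma~\ref{lem:tail} gives $\log(\epsilon/\es)\ge\frac12NM\min(x,1)$, so $x=o(1)$. Convexity of $F$ now gives $\epsilon\ge\es(1+\sigma x)$. Thus $\pi_j\ge\alpha\es(1+\sigma x)$ for $j\le J+1$, where $\alpha=1-C\ell^2\es$. It follows that
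\begin{equation}
\ell(D-1)\ge\alpha\es(1+\sigma x)\Sigma.\label{eq:product}
\end{equation}
Because $J^2=O(H)$, $x\to0$, and $\sigma\to\infty$, inequality~\eqref{eq:S1} gives $(1+\sigma x)\Sigma\ge H+\sigma Hx/2$. Comparison with~\eqref{eq:good} yields $\sigma Hx=O(\Lambda)$, that is, $x=O(\sqrt{\ell\es/M})$.

{\sl Combining the bounds.} By the definition of $\beta$ and by~\eqref{eq:budget},
\[
(\sigma H-A)x=\frac{\beta\kappa x}{\es}\ge\frac\beta{\es}\sum_{j\le J}\pi_jX_j\ge\alpha\beta\sum_{j\le J}X_j .
\]
Apply~\eqref{eq:S2} to $\Sigma$ and~\eqref{eq:S1} to $\sigma x\Sigma$, and then use~\eqref{eq:amgm}:
\begin{align*}
(1+\sigma x)\Sigma&\ge H-\nu\theta+\alpha\sum_{j\le J}(m_jS_j+\beta X_j)-\sigma J^2x^2\\
&\ge H-\nu\theta+2\alpha B\sqrt\beta-CJ\beta-\sigma J^2x^2=H+\Lambda-O(M\ell^3\es).
\end{align*}
Substitution into~\eqref{eq:product} proves the theorem, since $\ell^2=O(M)$.

\section{Proof of Lemma~\ref{lem:queue}}\label{app:queue}
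Label the backlog $i\ell+b_j$ by $Z=iJ'+(J'-j+1)$, and label zero backlog by $Z=0$, with $i=0$. A success sends $Z$ to $(Z-1)^+$, and an error sends it to $Z+J'$. This walk has bounded increments and negative drift. It is therefore ergodic, and its stationary law has a geometric tail.

Each error leads to exactly one successful execution of each step. Hence $(1-\epsilon)\Pr(\text{Step }j)=\epsilon$ and $\Pr(Z>0)=J'\epsilon/(1-\epsilon)$. Stationarity of $\E Z^2$ gives
\[
\epsilon(2J'\E Z+J'^2)+(1-\epsilon)\big(\Pr(Z>0)-2\E Z\big)=0,
\qquad\text{so}\qquad\E Z=\frac{\epsilon J'(J'+1)}{2(1-(J'+1)\epsilon)}.
\]
The labeling also gives
\[
\E Z=J'\,\E i+\frac{\epsilon J'(J'+1)}{2(1-\epsilon)},\qquad\E w=\ell\,\E i+\frac{\epsilon}{1-\epsilon}\sum_jb_j .
\]
Eliminating $\E i$ and using $D=1+\E w/\ell$ completes the proof.

\section{Proof of Theorem~\ref{thm:control}}\label{app:control}
{\sl Levels.} Since $s_j^\circ>x_\circ$, we have $b_j\ge\ell-(j-1)\Ds>0$ for $j\le J$. For $j<J$, we have $s_j^\circ\le\sqrt\beta<\Delta$, so $b_{j+1}<b_j$. Also $b_{J+1}=f(\nu)$. If $\nu<1$, then $b_{J+1}=0$. If $\nu=1$, then $s_J^\circ=\sqrt\beta$, so $0\le b_{J+1}<b_J$ and $b_{J+1}\le J\sqrt\beta=o(1)$.

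The rule is thus well defined, with $J'\in\{J,J+1\}$. Step $j\le J$ uses normalized power $\psi(s_j^\circ)\le1/s_j^\circ$. Step $J+1$, if present, uses $\psi(\Delta-b_{J+1})=O(1)$.

{\sl Reliability.} Log-concavity gives $\epsilon\le\es e^{\sigma x_\circ}$. By~\eqref{eq:orders},
\begin{equation}
\frac\epsilon{1-\epsilon}\le\es\big(1+\sigma x_\circ+O(M\ell\es)\big).\label{eq:eps}
\end{equation}
Thus $\epsilon\le\epsilon_{\max}$, and Lemma~\ref{lem:queue} applies.

{\sl Power.} Put $\zeta=M\sqrt{\es}$ and $Q=\sum_j1/s_j^\circ=B/\sqrt\beta$. Each of $x_\circ$, $\sigma x_\circ$, and $1/Q$ is $o(\zeta)$. Moreover, $\kappa x_\circ=(1+\zeta)\es Q$ and $\psi(\Delta)=Y-\kappa x_\circ(1+O(x_\circ))$. The average normalized power is therefore at most
\[
\psi(\Delta)+\frac\epsilon{1-\epsilon}(Q+C)\le Y-(1+\zeta-o(\zeta))\es Q+(1+o(\zeta))\es Q\le Y .
\]

{\sl Latency.} Either $\nu=1$ or $b_{J+1}=0$. Hence
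\[
\sum_{j\le J'}b_j=\sum_{j\le J}b_j+\nu b_{J+1}=H-\nu\theta+B\sqrt\beta-Ax_\circ .
\]
Insert this and~\eqref{eq:eps} into Lemma~\ref{lem:queue}. Using $(\sigma H-A)x_\circ=(1+\zeta)B\sqrt\beta$, we obtain
\[
\ell(D_{\mathrm{SQRR}}-1)\le\es\big(H+\Lambda+\zeta B\sqrt\beta+O(M\ell^3\es)\big).
\]
Finally, $\zeta B\sqrt\beta=O(M^{3/2}\ell^{5/2}\es)$. Both remainders inside the parentheses are $O(M^2\es)$, as required.

\section{Proof of Theorem~\ref{thm:mu}}\label{app:mu}
\subsection{Channel Estimates}
\begin{lemma}\label{lem:channel}
Assume~\eqref{eq:indep}, and let $d=KNM$. There is an integer $m\ge cM$ such that the following hold.
\begin{enumerate}
\item[(a)] For $h\ge0$ and $t\ge1$, we have $\epsilon_k(R+h,\bp)\le e^{dh}\epsilon_k(R,\bp)$ and $\epsilon_k(R,\bp/t)\le t^d\epsilon_k(R,\bp)$. If $p_k'=p_k$ and $\bp'\le\bp+\bP$, then $\epsilon_k(R,\bp')\le C^d\epsilon_k(R,\bp)$.
\item[(b)] We have $1-\epsilon_k(R,\bp)\le CMe^{-R}$ and $\inf_{\bp}\epsilon_k(R,\bp)>0$.
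\item[(c)] For $R\ge0$ and $p_k>0$, we have $\epsilon_k(R,\bp)\le\big(Ce^R(1+|\bp|)/(Mp_k)\big)^m$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The geometric mean of~\eqref{eq:musinr} over the subcarriers is homogeneous of degree two in at most $d$ standard complex Gaussians. The first claim is thus~\eqref{eq:scale}. The two changes of power reduce every SINR by factors of at most $t$ and $C$, respectively. The other claims follow from the first.

(b) Since $\bQ_k\succeq\bI+\mathcal E_k\bR_k$, we have
\[
\bC_k\succeq\bR_k(\bI+\mathcal E_k\bR_k)^{-1}\succeq c\bR_k,\qquad\big\|\sqrt{\mathcal E_k}\,\bR_k^{1/2}\bQ_k^{-1/2}\big\|\le1 .
\]
By Cauchy--Schwarz, $\|\bv\|^4=|\bv^H\hh_k|^2\le(\bv^H\bR_k\bv)\|\bg_k\|^2$. Hence $\sinr[k]\le C\|\bg_k\|^2$ for all $\bp$, which gives the positivity. The arithmetic--geometric mean and Markov inequalities give the other claim.

(c) Condition on the estimates from the other pilot groups, and let $\Pi$ project onto their orthogonal complement. Put $\bB_\alpha=\Pi\sum_{i\in\mathcal P_k}\alpha_i\bR_i\bQ_k^{-1/2}$. Then $\bv=\bB_\alpha\bg_k$ for some complex $\alpha$ with $\alpha_k=\sqrt{\mathcal E_k}$, so
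\[
\|\bv\|^2\ge\mathcal E_k\min_{\|\alpha\|=1}\|\bB_\alpha\bg_k\|^2 .
\]
Condition~\eqref{eq:indep} extends to complex $\alpha$ because the $\bR_i$ are Hermitian. Also $\bI\preceq\bQ_k\preceq C\bI$, and $\Pi$ removes at most $K$ dimensions. For unit $\alpha$, it follows that $\|\bB_\alpha\|\le C$ and $\|\bB_\alpha\|_F^2\ge cM$. Thus, for some constant $c'>0$, at least $m=\lceil c'M\rceil$ singular values of $\bB_\alpha$ are at least $c'$. For each fixed unit $\alpha$,
\[
\Pr(\|\bB_\alpha\bg_k\|^2\le z)\le\Pr(\mathrm{Gamma}(m)\le Cz)\le(Cz)^m/m! .
\]
Take an $M^{-2}$-net of the unit sphere with at most $(3M^2)^{2K}$ points, and let $z\ge1$. If $\|\bv\|^2\le z$ and $\|\bg_k\|\le M$, some net point satisfies $\|\bB_\alpha\bg_k\|^2\le Cz$. Since $\Pr(\|\bg_k\|>M)\le2^Me^{-M^2/2}$,
\[
\Pr(\|\bv\|^2\le z)\le(3M^2)^{2K}\frac{(Cz)^m}{m!}+2^Me^{-M^2/2}\le\Big(\frac{Cz}M\Big)^m .
\]
Finally, $\sinr[k]\ge cp_k\|\bv\|^2/(1+|\bp|)$, and an error requires some subcarrier to have SINR at most $e^R$. A union bound over the subcarriers completes the proof.
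\end{proof}

Define $\delta>0$ by $\delta^2=\max_{k,\ba}\epsilon_k(a_k\ell_k,\bP)$, with $\ba$ ranging over its support. Lemma~\ref{lem:channel}(b),(c) and~\eqref{eq:peak} give
\[
\delta\le M^{-cM},\qquad0<\Phi^*\le C\delta^2 .
\]
Let $\tilde\epsilon_k=\min(\epsilon_k(a_k\ell_k,\bp),\delta)$, and let $\tilde\Phi$ be $\Phi$ with these truncated error rates.

\begin{lemma}\label{lem:trunc}
Suppose that $\E\bp\le(1+\delta)\bP$ and $\E\tilde\Phi(\ba,\bp)\le C\delta^2$. Then some random vector $\bp'$ satisfies $\E\bp'\le\bP$ and $\E\Phi(\ba,\bp')\le(1+o(1))\E\tilde\Phi(\ba,\bp)$. Moreover, $\epsilon_k(a_k\ell_k,\bp')\le2\delta$ almost surely for all $k$.
\end{lemma}
\begin{proof}
On the event that some error rate exceeds $\delta$, we have $\tilde\Phi\ge c\delta$. This event thus has probability at most $C\delta$. On it, replace $\bp$ by $\bP$, for which $\Phi\le C\delta^2\le c\delta$. The new vector has cost at most $\E\tilde\Phi$ and mean at most $(1+C\delta)\bP$. Divide it by $1+C\delta$. By Lemma~\ref{lem:channel}(a), the error rates grow by a factor of at most $(1+C\delta)^d=1+o(1)$.
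\end{proof}

We now drop the index $k$ when it is clear. For $\mu$ near $1/\rho$, every increment $\mu-a_t$ in~\eqref{eq:V} is at least $c$. The sum therefore has at most $1+Cz$ nonzero terms. Thus $V^\mu(z)$ is continuous in $(z,\mu)$, $V^\mu(0)=0$, and for $h\ge0$,
\begin{equation}
h\le V^\mu(z+h)-V^\mu(z)\le Ch(1+z+h),\qquad V^\mu(z)=z+\E V^\mu\big((z+a-\mu)^+\big).\label{eq:Vprop}
\end{equation}

\subsection{Lower Bound}
Fix $\eta\in(0,1/2)$. For each user, fix $\mu>1/\rho$ such that $V^\mu(a)\ge(1-\eta)V(a)$ on the support of $a$. Constants in this subsection may depend on $\eta$.

Let $U(z)=V^\mu(\min(z,\mu))$. This function is bounded and nondecreasing, with $U(z)\le Cz$ and $U(a)=V^\mu(a)$. Write $U_-=U((z+a-\mu)^+)$, so that $U_-\le U(z)$. We have
\begin{equation}
\E_aU_-\ge U(z)-z.\label{eq:Urec}
\end{equation}
This follows from~\eqref{eq:Vprop} when $z\le\mu$, and then from monotonicity when $z>\mu$.

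We claim that, uniformly in $z$, $a$, $u$, and $\bp$, the next backlog $z'$ satisfies
\begin{equation}
\E[U(z')\mid z,a,u,\bp]\ge U_-+(1-o(1))U(a)\tilde\epsilon-o(1)z.\label{eq:drift}
\end{equation}
There are three cases.
\begin{itemize}
\item Let $u>\mu$. Then $z\ge\mu-a\ge c$. By Lemma~\ref{lem:channel}(b), success has probability at most $CM^{1-\mu\rho}=o(1)$. The left side of~\eqref{eq:drift} is at least $U(z+a)-o(1)\ge U_--o(1)$. Both this loss and $U(a)\tilde\epsilon\le C\delta$ are $o(1)z$.

\item Let $a-M^{-2}\le u\le\mu$. By Lemma~\ref{lem:channel}(a), an error has probability at least $\epsilon_-=e^{-d\ell/M^2}\tilde\epsilon=(1-o(1))\tilde\epsilon$. We always have $U(z')\ge U_-$, and after an error we also have $U(z')\ge U(a)$. The left side is therefore at least
\[
(1-\epsilon_-)U_-+\epsilon_-U(a)\ge U_-+\epsilon_-U(a)-C\delta z .
\]

\item Let $u<a-M^{-2}$. Then $z'\ge z+M^{-2}$. If $z\le1$, then~\eqref{eq:Vprop} and $\mu>1$ give $U(z')\ge U_-+M^{-2}$, and $M^{-2}\ge U(a)\tilde\epsilon$. If $z>1$, then $U(z')\ge U_-$ and $U(a)\tilde\epsilon\le C\delta z$.
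\end{itemize}

Consider a feasible policy with weighted latency $D$. We may assume $D-1\le\Phi^*$. Average~\eqref{eq:drift}, use~\eqref{eq:Urec} and the independence of $\ba_t$ from the past, and sum over $t<T$ and over the weighted users. With $(\ba,\bp)$ taken from a uniformly chosen frame $t<T$, this gives
\[
(1-\eta-o(1))\,\E\tilde\Phi(\ba,\bp)\le\frac1T\sum_{t<T}\sum_k\omega_k\E z_{t,k}+\frac CT .
\]
For large $T$, the right side is at most $D-1+\Phi^*/M$, and $\E\bp\le(1+\delta)\bP$. Lemma~\ref{lem:trunc} then gives $\Phi^*\le(1+o(1))\E\tilde\Phi$. Hence $D-1\ge(1-\eta-o(1))\Phi^*$, uniformly over policies. Since $\eta$ is arbitrary, $D^*_{\mathrm{ad}}-1\ge(1-o(1))\Phi^*$.

\subsection{Performance of RCC}
Let $\phi_k=\E[V_k(a_{t,k})\epsilon_k(a_{t,k}\ell_k,\bp_t^\circ)]$. Since $(1+M^{-2})^d\to1$, Lemma~\ref{lem:channel}(a) gives $\sum_k\omega_k\phi_k\le(1+o(1))\Phi^*$. The actual power vector is at most $\bp_t^\circ+\bP$, and $(\ba_t,\bp_t^\circ)$ is independent of the past.

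A backlogged user has power $P_k$ and $e^R\le M/\log^2M$. By Markov's inequality and Lemma~\ref{lem:channel}(c), its error probability given the past is at most
\[
\Pr(|\bp_t^\circ|>\log M)+(C/\log M)^m\le\vartheta:=C/\log M .
\]
For User $k$, now put $\mu=\log(M/\log^2M)/\ell_k$, which tends to $1/\rho_k$. Let $b=\mu-\max a\ge c$, and define
\[
\hat U(z)=V^\mu(z)+\sqrt\vartheta\,\lceil z/b\rceil .
\]

Suppose that $z>0$. By~\eqref{eq:Vprop}, $\E_a\hat U((z+a-\mu)^+)\le\hat U(z)-z-\sqrt\vartheta$. An error raises $\hat U$ above its value after a success by at most $C(1+z)$. The conditional drift of $\hat U$ is therefore at most
\[
-z-\sqrt\vartheta+C\vartheta(1+z)\le-(1-C\vartheta)z-\tfrac12\sqrt\vartheta .
\]
Suppose instead that $z=0$. Then $u=a$, and an error leads to $\hat U(a)=(1+o(1))V_k(a)$. The drift is $(1+o(1))\phi_k$ if no user is backlogged. Otherwise it is at most $C^d$ times as large, by Lemma~\ref{lem:channel}(a).

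Let $\bar z_k$ and $\bar\pi_k$ be the averages over $t<T$ of $\E z_{t,k}$ and $\Pr(z_{t,k}>0)$. Since $\hat U\ge0=\hat U(0)$, summing the drifts gives, for every $T$,
\[
(1-C\vartheta)\bar z_k+\tfrac12\sqrt\vartheta\,\bar\pi_k\le(1+o(1))\phi_k\Big(1+C^d\sum_i\bar\pi_i\Big).
\]
Here $\phi_k\le M^{-cM}$ and $C^d=e^{O(M)}$. Using $\bar\pi_i\le1$ on the right first gives $\bar\pi_k\le M^{-cM}$ for all $k$, with a smaller $c$. Substituting this bound back gives $\bar z_k\le(1+o(1))\phi_k$. Hence $D_{\mathrm{RCC}}-1\le(1+o(1))\Phi^*$.

The average power of User $k$ is at most $P_k/(1+M^{-2})+\bar\pi_kP_k\le P_k$. Its error probability given the past is at most $\max(\vartheta,e^{O(M)}\phi_k)\le\epsilon_{\max}$. Thus RCC is feasible, and the theorem follows.

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Given the other estimates, $\bv$ is Gaussian on a subspace of dimension $M-K+1$, with covariance eigenvalues in $[c,C]$ there. Write it as a linear image of a standard Gaussian vector on that subspace, and separate the norm of that vector from its direction. This gives $\bv=\sqrt G\,\mathbf u$, where $G$ is $\mathrm{Gamma}(M-K+1)$, the vector $\mathbf u$ is independent of $G$, and $c\le\|\mathbf u\|\le C$. Therefore $\epsilon_k(\ell_k,\bp)=\E F_{M-K+1}(\Xi_k(\bp))$, where
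\[
\Xi_k(\bp)=\ell_k+\frac1N\sum_{n=1}^N\log\frac{\mathbf u_n^H\big((1+p_I)\bI+\sum_ip_i\bC_i\big)\mathbf u_n}{p_k\|\mathbf u_n\|^4}.
\]
The function $\Xi_k$ is convex in $\log\bp$. Since $c\bI\preceq\bC_i\preceq C\bI$, it differs by at most $C$ from $\ell_k+\log((1+|\bp|)/p_k)$, which does not depend on the channel.

Apply Lemma~\ref{lem:trunc} to a feasible law with cost $(1+o(1))\Phi^*$. The resulting $\bp'$ has all error rates at most $2\delta\le M^{-cM}$. The lower bound in Lemma~\ref{lem:tail} and the preceding estimate then force $\Xi_k(\bp')\le\rho'\log M$ almost surely, for some fixed $\rho'<1$. In particular, $\log p_k'$ is bounded below.

Put $\bar\bp=\exp(\E\log\bp')$, entrywise, so that $\bar\bp\le\E\bp'\le\bP$. On the range just found, $F_{M-K+1}$ is increasing and convex. Two applications of Jensen's inequality give $\epsilon_k(\ell_k,\bar\bp)\le\E\epsilon_k(\ell_k,\bp')$. A deterministic vector thus attains $(1+o(1))\Phi^*$, and Theorem~\ref{thm:mu} gives the first claim.

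For identical users, first permute the entries of $\bp'$ uniformly at random. This preserves feasibility and cost, and makes the entries of $\bar\bp$ equal. Scaling $\bar\bp$ up to $\bP$ does not decrease any SINR. At $\bP$, the SINR equals $\xi YG/(1+p_I+KY)$, which gives~\eqref{eq:sym}.

\end{document}
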